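# A Short Proof of the Convergence Rate of Predictive Risk Estimates in Linear Mixed Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the main theorem of Mukherjee and Yano [2025] on estimating the Kullback–Leibler (KL) risk of predictive densities in a linear mixed model with $n$ units. The theorem asserts that the error of their risk estimate is $O_p(n^{-1/2}d_n\log\log n)$, where the index $d_n$ measures how heavily observations are reused. We give a short proof, based on the triangle inequality in $L^2$, that the root mean squared error is at most $C(d_n/n)^{1/2}$ for every $n$. This order is sharp. The proof needs neither a moment condition on the working prior nor a growth condition on $d_n$. We also show that the original statement fails for certain degenerate designs with $d_n\to0$, and that our argument proves it in every case in which it is true.

**Keywords:** Empirical Bayes; Kullback–Leibler loss; Linear mixed models; Predictive density estimation; Risk estimation; Sample reuse.

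## 1 Introduction

We study risk estimation for predictive densities [Aitchison and Dunsmore, 1975, Geisser, 1993] in a linear mixed model (LMM). The past and future responses of units $i=1,\dots,n$ are

$$X_{ik}=\boldsymbol a_{ik}'\boldsymbol\beta+\gamma_iu_{ik}+\sigma_i\epsilon_{ik},\qquad k=1,\dots,K_i,\tag{1}$$

$$Y_{ik}=\tilde{\boldsymbol a}_{ik}'\boldsymbol\beta+\gamma_iv_{ik}+\tilde\sigma_i\tilde\epsilon_{ik},\qquad k=1,\dots,\tilde K_i.\tag{2}$$

The errors are independent standard normal variables. The effects $\boldsymbol\gamma=(\gamma_1,\dots,\gamma_n)$ are i.i.d. from a fixed unknown distribution and are independent of the errors. The covariates, the variances and $\boldsymbol\beta$ are nonrandom and known. With $N=\sum_i\tilde K_i$, the KL risk of a predictive density estimate (prde) $\hat{\boldsymbol p}$ is

$$R(\boldsymbol\gamma,\hat{\boldsymbol p})=\frac1N\,\mathbb E\left[\log\frac{\boldsymbol p_{\boldsymbol\gamma}(\boldsymbol Y)}{\hat{\boldsymbol p}(\boldsymbol Y;\boldsymbol X)}\,\middle|\,\boldsymbol\gamma\right],$$

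where $\boldsymbol p_{\boldsymbol\gamma}$ is the true density of the future responses.

In Gaussian models, shrinkage priors improve on the prde obtained from the uniform prior [Komaki, 2001, George et al., 2006]. The amount of shrinkage can be chosen by minimizing an estimate of the risk, as Xu and Zhou [2011] and George et al. [2021] did in sequence models. For a general working prior $g$, Mukherjee and Yano [2025], henceforth MY, constructed a KL risk estimate (KLRE) $\hat R_c^g$ for a shrinkage prde $\hat{\boldsymbol p}_c^g$ in (1)–(2). In their construction, each unit borrows data from units that are measured more precisely. Their main result, Theorem 1, states under four assumptions that

$$\Delta_n:=\hat R_c^g-R(\boldsymbol\gamma,\hat{\boldsymbol p}_c^g)=O_p(c_n),\qquad c_n=n^{-1/2}d_n\log\log n,\tag{3}$$

where $d_n$ is the dependency index defined in Sec. 3.2. The closest later work is Sarkar et al. [2026], who treat estimated $\boldsymbol\beta$ and $\sigma$ under additional assumptions on a random design.

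Both papers work to control the dependence that arises when many units borrow the same observation. The argument of MY introduces a surrogate risk and bounds three differences separately. It sorts the units by precision, regroups a double sum by the observation being borrowed, and finally takes the covariates to be i.i.d.

Our observation is that this dependence need not be analyzed. For a single future response, the borrowed terms are independent and have the correct mean. The triangle inequality in $L^2$ then adds the errors over future responses, whatever their joint law. The surrogate risk, the sorting, the regrouping and the covariate model all become unnecessary, and $d_n\log\log n$ is replaced by $\sqrt{d_n}$.

The estimator, its matching of variances, and the use of a quadratic bound on log-marginals are due to MY. The risk identity is due to George et al. [2006], and we reprove it. Handling a dependent sum by convexity, after breaking it into sums of independent terms, is a classical device of Hoeffding [1963]; see also Janson [2004].

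One qualification is needed. As printed, (3) is false for some designs in which only a vanishing fraction of the coordinates is shrunk. We identify these designs exactly and prove (3) for all others.

The paper proceeds as follows. Sec. 2 defines the prdes and computes their risk. Sec. 3 describes the KLRE and states the results. Sec. 4 contains a discussion, and the proofs are in the Appendix.

## 2 Shrinkage Predictive Densities and Their Risk

Put $u_i^2=\sum_ku_{ik}^2$, $t_i=\sigma_i^2/u_i^2$ and $\tilde t_{ik}=\tilde\sigma_i^2/v_{ik}^2$. We reduce the past by sufficiency and rescale the future:

$$\dot X_i=u_i^{-2}\sum_ku_{ik}(X_{ik}-\boldsymbol a_{ik}'\boldsymbol\beta),\qquad \dot Y_{ik}=v_{ik}^{-1}(Y_{ik}-\tilde{\boldsymbol a}_{ik}'\boldsymbol\beta).$$

The rescaling does not change the KL loss. The model becomes

$$\dot X_i=\gamma_i+t_i^{1/2}\varepsilon_i,\qquad \dot Y_{ik}=\gamma_i+\tilde t_{ik}^{1/2}\tilde\epsilon_{ik},\tag{4}$$

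with independent standard normal errors. Define

$$s_{ik}=(t_i^{-1}+\tilde t_{ik}^{-1})^{-1},\qquad W_{ik}=s_{ik}\big(\dot X_i/t_i+\dot Y_{ik}/\tilde t_{ik}\big).$$

Given $\gamma_i$, the variable $W_{ik}$ is normal with mean $\gamma_i$ and variance $s_{ik}<t_i$.

### 2.1 Univariate Predictive KL Risk

Let $g$ be any probability distribution on $\mathbb R$, not necessarily that of the effects. For $t>0$ define

$$L_t(x)=-\log\int e^{-(x-a)^2/(2t)}\,g(da).\tag{5}$$

Choose $M$ with $g([-M,M])\ge1/2$. The integral lies between $\frac12e^{-(|x|+M)^2/(2t)}$ and $1$, so

$$0\le L_t(x)\le\log2+\frac{(|x|+M)^2}{2t}.\tag{6}$$

Write $\phi_t$ for the $N(0,t)$ density. The Bayes prde of $\dot Y_{ik}$ given $\dot X_i=x$ is

$$\hat p_{ik}^g(y;x)=\frac{\int\phi_{\tilde t_{ik}}(y-a)\,\phi_{t_i}(x-a)\,g(da)}{\int\phi_{t_i}(x-a)\,g(da)}.$$

Replacing $g$ by Lebesgue measure gives the uniform prior prde $\hat p_{ik}^{\mathtt U}$. The next result is a form of Lemma 2 of George et al. [2006].

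**Proposition 1** *The KL risk of $\hat p_{ik}^g$ is*

$$r_{ik}(\gamma_i)=\mathbb E\big[L_{s_{ik}}(W_{ik})-L_{t_i}(\dot X_i)\mid\gamma_i\big],\tag{7}$$

*and that of $\hat p_{ik}^{\mathtt U}$ is $r_{ik}^{\mathtt U}=\frac12\log(t_i/s_{ik})$.*

### 2.2 Risk of the Fused prde

Following MY, let

$$S_{ik}=\{j\le n:t_j\le s_{ik}\},\qquad S=\{(i,k):S_{ik}\ne\emptyset\}.$$

Their prde $\hat{\boldsymbol p}_c^g$ is the product of $\hat p_{ik}^g$ over $(i,k)\in S$ and of $\hat p_{ik}^{\mathtt U}$ over the remaining pairs. Since KL loss is additive over products,

$$N\,R(\boldsymbol\gamma,\hat{\boldsymbol p}_c^g)=\sum_{(i,k)\in S}r_{ik}(\gamma_i)+\sum_{(i,k)\notin S}r_{ik}^{\mathtt U}.\tag{8}$$

## 3 Estimating the KL Risk

### 3.1 The Risk Estimate

The variable $W_{ik}$ in (7) is not observed. MY imitate it by adding noise to the observations indexed by $S_{ik}$. Let $Z$ be standard normal and independent of everything else. For $(i,k)\in S$ and $j\in S_{ik}$, put

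$$T_{ikj}=\dot X_j+(s_{ik}-t_j)^{1/2}Z,\qquad \hat L_{ik}=\frac1{|S_{ik}|}\sum_{j\in S_{ik}}\mathbb E\big[L_{s_{ik}}(T_{ikj})\mid\dot X_j\big].\tag{9}$$

The KLRE is given by

$$N\hat R_c^g=\sum_{(i,k)\in S}\big\{\hat L_{ik}-L_{t_i}(\dot X_i)\big\}+\sum_{(i,k)\notin S}r_{ik}^{\mathtt U}.\tag{10}$$

This is the estimator in equation (18) of MY. Indeed, their added noise has variance $d_{ikj}=v_{ik}^2(s_{ik}-t_j)$, and the two terms in their summand are

$$\log m^g=-L_{t_i}(\dot X_i)-\tfrac12\log(2\pi v_{ik}^2t_i),\qquad \hat\rho_{ik}^g=-\hat L_{ik}-\tfrac12\log(2\pi v_{ik}^2s_{ik}).$$

Hence $r_{ik}^{\mathtt U}+\log m^g-\hat\rho_{ik}^g=\hat L_{ik}-L_{t_i}(\dot X_i)$.

### 3.2 Asymptotic Properties

We use the first two assumptions of MY. The design may change with $n$, provided that the bounds in these assumptions do not.

**(A1)** $1\le\tilde K_i\le\kappa<\infty$ for all $i$.

**(A2)** The numbers $u_i$, $v_{ik}$ and $\sigma_i$ are bounded away from zero and infinity, and $\tilde\sigma_i/\sigma_i$ is bounded away from zero.

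By A2, all the $t_i$ and $s_{ik}$ lie in a fixed compact interval $I\subset(0,\infty)$. If $\mathbb E\gamma_1^4<\infty$, then (6) shows that

$$B=\sup_{t\in I}\big\|L_t(\gamma_1+t^{1/2}Z)\big\|<\infty.$$

Here and below, $\|V\|=(\mathbb EV^2)^{1/2}$, with the expectation taken over both effects and noise. The dependency index is

$$d_n=\sum_{(i,k)\in S}|S_{ik}|^{-1}.$$

Since $|S_{ik}|\le n$, we always have $|S|\le nd_n$.

MY further assume that $d_n^2/N\to0$ (A3) and that $g$ has a finite fourth moment (A4). Our main result needs neither.

**Theorem 1** *Assume A1 and A2. Let $g$ be any probability distribution, and let the effects be i.i.d. with a finite fourth moment. Then, for every $n$, we have $\mathbb E\Delta_n=0$ and*

$$\|\Delta_n\|\le\frac Bn\bigg\{3\sqrt{\kappa|S|}+\sum_{(i,k)\in S}|S_{ik}|^{-1/2}\bigg\}\le4B\sqrt{\frac{\kappa\,d_n}{n}}.\tag{11}$$

By Chebyshev's inequality, $\Delta_n=O_p(\sqrt{d_n/n})$. Thus (3) holds, even with $o_p$ in place of $O_p$, whenever $\liminf d_n>0$. As $d_n\ge|S|/n$, this includes every design in which a nonvanishing fraction of the coordinates is shrunk.

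The first bound in (11) can be smaller still. MY illustrate their assumptions with the case $|S_{ik}|=i-1$, where $c_n$ has order $n^{-1/2}\log n\log\log n$. There (11) gives the parametric bound $\|\Delta_n\|\le5\kappa Bn^{-1/2}$.

The next result settles (3) for all designs, including those with $d_n\to0$. If $S$ is empty then $\Delta_n=c_n=0$, so we leave that case aside.

**Theorem 2** *Fix any $g$ and any distribution of the effects as in Theorem 1. Assume A1, A2, and that $S$ is nonempty for all large $n$. Then $\Delta_n=O_p(c_n)$ if and only if*

$$|S|^{1/2}/n=O(c_n).\tag{12}$$

The "if" part follows at once from (11). The "only if" part shows that (11) yields the theorem of MY in every instance in which that theorem holds.

### 3.3 Sharpness of the Rates

Take $K_i=\tilde K_i=1$ and $\sigma_i=\tilde\sigma_i=v_{i1}=1$. For some $1\le m<n$, let $u_i^2=1$ for $i\le m$ and $u_i^2=2$ for $i>m$. Then $S_{i1}=\{m+1,\dots,n\}$ for $i\le m$, and the other sets are empty. So $|S|=m$ and $d_n=m/(n-m)$.

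Let $g=N(0,1)$ and let all the effects be zero. Then $L_t(x)$ equals $x^2/\{2(1+t)\}$ plus a function of $t$ alone. Since $\mathbb E\Delta_n=0$, equations (8)–(10) give

$$n\Delta_n=\frac{m}{6(n-m)}\sum_{j>m}(\varepsilon_j^2-1)-\frac14\sum_{i\le m}(\varepsilon_i^2-1).\tag{13}$$

Consequently,

$$\|\Delta_n\|^2=\frac1{n^2}\left\{\frac{m^2}{18(n-m)}+\frac m8\right\}\ge\frac{d_n}{18\,n}.$$

The order $\sqrt{d_n/n}$ in (11) is therefore attained for values of $d_n$ ranging from $1/(n-1)$ to $n-1$.

The case $m=1$ is an explicit counterexample to (3) under A1–A4. Here $c_n\sim n^{-3/2}\log\log n$, whereas (13) shows that $n\Delta_n\to(1-\varepsilon_1^2)/4$ in probability. By Theorem 2, (3) fails on this design for every prior and every distribution of the effects with a finite fourth moment.

## 4 Discussion and Future Work

The accuracy of the KLRE rests on two facts: each $T_{ikj}$ has the same unconditional law as $W_{ik}$, and different units are independent. The proof of (11) uses the sizes of the sets $S_{ik}$ but not the way they overlap. It shows that $d_n=o(n)$ suffices for consistency, whereas A3 requires $d_n=o(\sqrt n)$. It also applies conditionally to any random design that satisfies A1–A2 and is independent of the effects and errors.

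Like Theorem 1 of MY, our results concern a fixed prior and known $\boldsymbol\beta$ and variances. We have not treated the oracle property in their Theorem 2, which calls for uniformity over a class of priors, or the estimated parameters of Sarkar et al. [2026]. It would be useful to know whether the same argument shortens those analyses.

## 5 Appendix

**Proof of Proposition 1.** Drop the indices, and write $x,y,w$ for $\dot X_i,\dot Y_{ik},W_{ik}$. By the definitions of $s$ and $w$, the coefficients of $a^2$ and $a$ vanish in

$$Q=\frac{(x-a)^2}{2t}+\frac{(y-a)^2}{2\tilde t}-\frac{(w-a)^2}{2s}.$$

So $Q$ does not depend on $a$, and $\hat p^g(y;x)=(2\pi\tilde t)^{-1/2}\exp\{-Q-L_s(w)+L_t(x)\}$. Evaluating $Q$ at $a=\gamma$ gives

$$\log\frac{\phi_{\tilde t}(y-\gamma)}{\hat p^g(y;x)}=L_s(w)-L_t(x)+\frac{(x-\gamma)^2}{2t}-\frac{(w-\gamma)^2}{2s}.$$

Given $\gamma$, the two fractions on the right each have mean $1/2$, and the other terms are integrable by (6). This proves (7). The same calculation applies to Lebesgue measure, for which $L_t\equiv-\frac12\log(2\pi t)$, and gives $r^{\mathtt U}=\frac12\log(t/s)$. ∎

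**Proof of Theorem 1.** The variable $\dot X_i$ has the law of $\gamma_1+t_i^{1/2}Z$, while $W_{ik}$ and each $T_{ikj}$ have the law of $\gamma_1+s_{ik}^{1/2}Z$. Put $\mu_{ik}=\mathbb EL_{s_{ik}}(W_{ik})$. Conditional expectation preserves means and does not increase $\|\cdot\|$. Hence, for $(i,k)\in S$:

(a) By (9), $\hat L_{ik}$ is an average of $|S_{ik}|$ independent variables, each with mean $\mu_{ik}$ and norm at most $B$.

(b) By (7), $A_{ik}:=L_{t_i}(\dot X_i)+r_{ik}(\gamma_i)$ is a function of $(\gamma_i,\varepsilon_i)$ with mean $\mu_{ik}$ and norm at most $3B$.

Subtracting (8) from (10) gives

$$N\Delta_n=U_n-\sum_{i=1}^n\xi_i,\quad\text{where}\quad U_n=\sum_{(i,k)\in S}(\hat L_{ik}-\mu_{ik}),\quad \xi_i=\sum_{k:(i,k)\in S}(A_{ik}-\mu_{ik}).\tag{14}$$

Every summand is centered, so $\mathbb E\Delta_n=0$. By the triangle inequality, (a), and the Cauchy–Schwarz inequality,

$$\|U_n\|\le B\sum_{(i,k)\in S}|S_{ik}|^{-1/2}\le B\sqrt{|S|\,d_n}.\tag{15}$$

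Let $k_i\le\kappa$ be the number of terms in $\xi_i$, so that $\sum_ik_i=|S|$. By (b), the $\xi_i$ are independent and $\|\xi_i\|\le3Bk_i$. Therefore

$$\Big\|\sum_i\xi_i\Big\|\le3B\Big(\sum_ik_i^2\Big)^{1/2}\le3B\sqrt{\kappa|S|}.\tag{16}$$

Since $N\ge n$, the first inequality in (11) follows. For the second, use $|S|\le\kappa n$ in (15) and $|S|\le nd_n$ in (16). ∎

**Proof of Theorem 2.** *Sufficiency.* Since $|S_{ik}|^{-1/2}\le n^{1/2}|S_{ik}|^{-1}$, the first bound in (11) gives

$$\|\Delta_n\|\le3B\sqrt\kappa\,|S|^{1/2}/n+Bn^{-1/2}d_n.$$

Under (12) this is $O(c_n)$, and Chebyshev's inequality gives (3).

*Necessity.* We use the Marcinkiewicz–Zygmund inequality with exponent one [Chow and Teicher, 1997, Sec. 10.3]: there is an absolute constant $c_0>0$ such that independent, integrable, centered variables $\xi_1,\dots,\xi_n$ satisfy $\mathbb E|\sum_i\xi_i|\ge c_0\,\mathbb E\big[(\sum_i\xi_i^2)^{1/2}\big]$.

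Suppose that $\Delta_n=O_p(c_n)$ but (12) fails. Pass to a subsequence along which $nc_n/|S|^{1/2}\to0$. Since $|S|\le nd_n$, this ratio is at least $d_n^{1/2}\log\log n$, so $d_n\to0$. By (15), $U_n/|S|^{1/2}\to0$ in probability. Since $N\le\kappa n$, also $N\Delta_n/|S|^{1/2}\to0$ in probability. By (14), the same is true of

$$V_n=|S|^{-1/2}\sum_i\xi_i.$$

By (16), $V_n$ is bounded in $L^2$. It is therefore uniformly integrable, and $\mathbb E|V_n|\to0$.

To reach a contradiction, let $Z'$ be a further independent standard normal variable and put

$$\delta(t)=\mathbb E\big|L_t(\gamma_1+t^{1/2}Z)-L_t(\gamma_1+t^{1/2}Z')\big|.$$

By dominated convergence in (5), $L_t(x)$ is continuous in $(t,x)$ and tends to infinity as $|x|\to\infty$. Thus $L_t$ is continuous and nonconstant, which gives $\delta(t)>0$. By (6) and dominated convergence, $\delta$ is continuous, so $\delta_0=\min_{t\in I}\delta(t)>0$.

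Now $\xi_i$ equals $k_iL_{t_i}(\gamma_i+t_i^{1/2}\varepsilon_i)$ plus a function of $\gamma_i$. Replacing $\varepsilon_i$ by an independent copy produces a variable $\xi_i'$ with the same law as $\xi_i$, and

$$2\,\mathbb E|\xi_i|\ge\mathbb E|\xi_i-\xi_i'|=k_i\,\delta(t_i)\ge k_i\delta_0.$$

The Marcinkiewicz–Zygmund inequality, Jensen's inequality for the Euclidean norm, and $\sum_ik_i^2\ge|S|$ now give

$$\mathbb E|V_n|\ge c_0|S|^{-1/2}\Big\{\sum_i(\mathbb E|\xi_i|)^2\Big\}^{1/2}\ge\frac{c_0\delta_0}2>0.$$

This contradicts $\mathbb E|V_n|\to0$. ∎
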